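\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem{ax}{Axiom}
\newtheorem*{axA}{Axiom 2A}
\newtheorem*{axB}{Axiom 3A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\Q}{\mathrel{P}}
\newcommand{\I}{\mathrel{I}}
\newcommand{\sm}{\setminus}
\newcommand{\ve}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1} }
\newcommand{\step}[1]{\smallskip\noindent{\it #1} }
\newcommand{\seeapp}{\noindent{\bf Proof} In the Appendix. \qed\medskip}

\title{Two attributes at a time: an integrability theorem\\ for mildly continuous preferences}
\author{Claude}
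\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An individual facing alternatives in $\RR^n_+$ compares only those that differ in at most two attributes. Suppose these comparisons are strongly monotone and are mildly continuous, in the sense of Goswami, Mitra and Sen, on every two-attribute plane. We show that if they contain no cycle of length at most four, then they contain no cycle at all and extend to a unique complete and transitive preference. We also determine all preferences that arise in this way. They are hierarchies of at most $n$ continuous indices, with tradeoffs inside each tier of attributes and lexicographic priority across tiers. No independence, noncompensation, convexity or differentiability is assumed. The number four cannot be lowered, and no finite number works if either monotonicity or mild continuity is dropped. If the comparisons are continuous on every plane, excluding cycles of length three is enough and gives a continuous utility function. If they have no ties, the hierarchies are exactly the conditionally lexicographic preferences.
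\end{abstract}

\noindent{\bf Keywords:} lexicographic preferences; mild continuity; integrability; even swaps; preference cycles; hierarchical preferences

\section{Introduction}

Suppose an individual has to rank job offers that are described by salary, commuting time, leave and several other attributes. She may be unable to compare directly two offers that differ in every respect. It is much easier to say whether a higher salary is worth a longer commute when everything else stays the same. Decision analysis relies heavily on questions of this kind. The method of even swaps (Hammond et al.\ 1998), for instance, alters an alternative in two attributes at a time, preserving indifference, until one alternative dominates the other.

Such a procedure presumes that the answers to the easy questions are fragments of a single preference. They need not be, and different sequences of swaps can lead to different decisions (Lahtinen and H\"am\"al\"ainen 2016). A swap may also fail to exist, because one attribute has absolute priority over another. Two questions arise. When do comparisons made two attributes at a time fit together? And when they do, which combinations of tradeoffs and priorities are possible?

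Our starting point is the work of Goswami et al.\ (2021), who introduced a continuity condition that allows for both tradeoffs and priorities. A preference is \emph{mildly continuous} if a strict comparison survives small perturbations whenever the two alternatives differ in every attribute. They apply this condition to two attributes at a time and obtain a characterization of lexicographic preferences. Besides monotonicity, their theorem uses three further assumptions. The individual already has a complete and transitive preference over all alternatives. A condition on lower sets, called inclusion of marginally improved alternatives (IMIA), eliminates tradeoffs. An independence condition, called nonreversibility under additional attributes (NRAA), keeps a strict comparison in two attributes unchanged when the others are raised from zero. We answer the two questions above without any of these three assumptions.

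\subsection{The results}

The set of alternatives is $\RR^n_+$. A \emph{plane} is obtained by fixing all but two attributes, and a \emph{stepwise preference} compares two alternatives only if they lie in a common plane. We assume that it is strongly monotone and mildly continuous on every plane. We assume no continuity from one plane to a nearby parallel plane.

Our main result (Theorem \ref{main}) says that such a stepwise preference is part of a complete and transitive preference if and only if it has no cycle of length at most four. The extension is unique, and any two alternatives can be ranked by a chain of at most $n-1$ comparisons in planes. The theorem also identifies the extensions: they are exactly the \emph{hierarchical} preferences. Under such a preference the individual first consults a continuous index. At each positive value of the index, a set of attributes, the tier, is traded off, and the other attributes have no effect. Ties are broken by a hierarchical preference over the other attributes. Both the tier and the rule that breaks ties can change with the value of the index.

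The two textbook models are the extreme cases. If the stepwise preference is strongly monotone and continuous on every plane, then excluding cycles of length three is enough, and there is a continuous utility function (Theorem \ref{cont}). If the axioms of Theorem \ref{main} hold and there are no ties, the preference is conditionally lexicographic, and it is lexicographic when NRAA is added (Corollary \ref{lex}). In between, a hierarchical preference is always represented by $n$ real functions compared lexicographically, and it has a utility function if and only if it has one on each plane (Corollary \ref{util}).

Table 1 shows how the length of the cycles that must be excluded depends on the assumptions.

\begin{center}
{\bf Table 1 Cycles whose absence rules out all cycles}\\[4pt]
\small
\begin{tabular}{|l|l|l|}
\hline
Assumptions on every plane & Length & Reference\\ \hline
strongly monotone, continuous & at most $3$ & Theorem \ref{cont}\\ \hline
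strongly monotone, mildly continuous & at most $4$; $3$ is not enough & Theorem \ref{main}, Examples \ref{e3}--\ref{e4}\\ \hline
strongly monotone only & no finite bound & Example \ref{enc}\\ \hline
continuous only & no finite bound & Example \ref{enm}\\ \hline
\end{tabular}
\end{center}

\subsection{Integrability without derivatives}

Whether tradeoffs between pairs of goods come from one preference is a form of the classical integrability problem (Samuelson 1950). For smooth marginal rates of substitution, the answer is given by the Frobenius conditions, which involve three goods at a time (see Debreu 1972). Hurwicz and Richter (1979) relate these conditions to Ville's axiom, which excludes improvement along closed paths. Hosoya (2022, 2024) develops the theory for locally Lipschitz data. These works rest on differential equations. In our setting marginal rates of substitution need not exist, and neither need indifference curves or a utility function.

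The revealed preference approach of Houthakker (1950) excludes cycles of every length, and for demand functions no bound on the length is sufficient (Shafer 1977). Monderer and Shapley (1996) do obtain a test on cycles of length four, for the existence of an exact potential in a game, but there payoff differences can be added along a cycle. Our data are purely ordinal.

The idea of testing integrability on triangles goes back at least to Samuelson (1950). Theorem \ref{cont} shows that triangles suffice under strong monotonicity and continuity alone. Theorem \ref{main} covers priorities as well, and here the classical lesson changes. Comparisons can be perfectly consistent whenever only three attributes vary and still be inconsistent when four do (Example \ref{e4}).

\subsection{Hierarchies without independence}

The characterizations of lexicographic preferences by Fishburn (1975) and Petri and Voorneveld (2016) prohibit tradeoffs through a noncompensation axiom. Goswami et al.\ (2021) weaken that axiom to IMIA. Models that combine tradeoffs with priorities are also old; see Georgescu-Roegen (1954), Chipman (1960) and, for an axiomatic treatment with two factors, Luce (1978). For attributes with finitely many levels, rules in which the next criterion depends on the levels already seen are studied as lexicographic preference trees (Booth et al.\ 2010, Fargier et al.\ 2021). Our hierarchical preferences are a continuous counterpart of these trees. What is new is that this form is forced by conditions that mention neither tiers nor priorities.

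Ghosh et al.\ (2022) show that, for a monotone, complete and transitive preference, continuity along coordinate lines implies continuity in the interior of the domain. Their result also passes from low-dimensional sections to the whole space, but the transitive preference is given in advance and lexicographic behavior is excluded.

Section \ref{frame} sets up the model. Section \ref{two} describes what can happen in a single plane. Section \ref{many} joins the planes together and contains the theorems. Section \ref{disc} shows that the assumptions cannot be dropped. The longer proofs are in the Appendix.

\section{The analytical framework}\label{frame}

The attributes form the set $N=\{1,\ldots,n\}$ and the alternatives form the set $X=\RR^n_+$. For $S\subseteq N$ we put $X_S=\RR^S_+$ and write $x=(x^S,x^{N\sm S})$. The unit vectors are $e_1,\ldots,e_n$ and their sum is $e$. We write $x\geq y$ if $x_i\geq y_i$ for all $i$, $x\gneq y$ if in addition $x\neq y$, and $x>y$ if $x_i>y_i$ for all $i$. An alternative $x>0$ is \emph{positive}. Two vectors are \emph{ordered} if $x\geq y$ or $y\geq x$.

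The \emph{line} $\ell_i(x)$ consists of the alternatives that agree with $x$ outside $\{i\}$. For $i\neq j$, the \emph{plane} $\Pi_{ij}(x)$ consists of those that agree with $x$ outside $\{i,j\}$. We identify each plane with $\RR^2_+$. A \emph{preference} is a complete and transitive relation $\succsim$, with strict part $\succ$ and indifference $\sim$. It is \emph{strongly monotone} if $x\gneq y$ implies $x\succ y$.

\subsection{Stepwise preferences and cycles}

\begin{defn}
Two alternatives are \emph{adjacent} if they differ in at most two attributes. A \emph{stepwise preference} is a binary relation $R$ on $X$ such that $x$ and $y$ are adjacent if and only if $x\R y$ or $y\R x$. Its strict part is $P$ and its symmetric part is $I$. A preference $\succsim$ \emph{extends} $R$ if $x\succsim y\Leftrightarrow x\R y$ for all adjacent $x,y$.
\end{defn}

\begin{defn}
A \emph{cycle of length $m$} is a sequence $x^1\R x^2\R\cdots\R x^m\R x^1$ in which at least one comparison is strict.
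\end{defn}

Alternatives may be repeated in a cycle, so excluding cycles of length $m$ also excludes shorter ones. There is no cycle of length three exactly when $R$ is transitive on every triple of mutually adjacent alternatives. In that case $R$ is a preference on each plane.

\subsection{Mild continuity}

The following notion is due to Goswami et al.\ (2021). We need it only for planes.

\begin{defn}
Two points of a plane are \emph{totally different} if they differ in both of its attributes. The relation $R$ is \emph{mildly continuous} on the plane if, whenever $x,y$ are totally different and $x\Q y$, we have $x'\Q y'$ for all $x',y'$ in the plane that are sufficiently close to $x,y$ respectively. It is \emph{continuous} on the plane if this holds for all $x,y$ in the plane with $x\Q y$.
\end{defn}

\subsection{Hierarchical preferences}

\begin{defn}\label{dindex}
An \emph{index} is a continuous nondecreasing function $u:X\to\RR_+$, with $u(te)=t$ for all $t\geq0$, such that each $c>0$ has a nonempty \emph{tier} $B(c)\subseteq N$ with the following property. If $u(x)=c$ and $y\in\ell_i(x)\sm\{x\}$, then $u(y)\neq c$ if and only if $i\in B(c)$.
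\end{defn}

Thus on a given level set each attribute matters either everywhere or nowhere. The condition $u(te)=t$ fixes the scale. If $u(x)=c>0$ and $B=B(c)$, then changing one attribute at a time gives
\begin{equation}\label{sign}
y^B\gneq x^B\Rightarrow u(y)>c,\qquad y^B=x^B\Rightarrow u(y)=c,\qquad x^B\gneq y^B\Rightarrow u(y)<c.
\end{equation}

\begin{defn}\label{dhier}
\emph{Hierarchical} preferences are defined by recursion on the number of attributes. With no attributes there is a single alternative and its only preference is hierarchical. For $n\geq1$, a preference $\succsim$ on $X$ is hierarchical if there is an index $u$ such that:
\begin{enumerate}
\item[(H1)] $u(x)>u(y)$ implies $x\succ y$.
\item[(H2)] For each $c>0$ there is a hierarchical preference $\succsim^c$ on $X_{N\sm B(c)}$ such that, when $u(x)=u(y)=c$, we have $x\succsim y$ if and only if $x^{N\sm B(c)}\succsim^c y^{N\sm B(c)}$.
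\item[(H3)] The set $\{u=0\}$ lies in a face $F=\{x\mid x_i=0\}$ for some $i$, and the restriction of $\succsim$ to $F$ is a hierarchical preference in the other $n-1$ attributes.
\end{enumerate}
\end{defn}

Condition (H3) concerns only the boundary of $X$. A preference with a continuous and strictly increasing utility function is hierarchical with $B(c)=N$. A lexicographic preference is hierarchical with $u(x)=x_i$ and $B(c)=\{i\}$, where $i$ is its most important attribute. The next example lies in between.

\begin{ex}\label{e1}
Let $n=3$ and think of attribute $1$ as food. Put $f(x)=x_1$ if $x_1\leq1$ and $f(x)=1+(x_1-1)(1+x_2+x_3)$ if $x_1>1$. Rank alternatives by $f$, and when $x_1\leq 1$ break ties by $x_2+(1+x_1)x_3$. An increasing rescaling of $f$ is an index, with tier $\{1\}$ up to the subsistence level $1$ and tier $N$ above it. The preference is hierarchical. Its tradeoff between attributes $2$ and $3$ depends on attribute $1$, since $(0,3,0)\succ(0,0,2)$ and $(1,0,2)\succ(1,3,0)$.
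\end{ex}

\begin{prop}\label{hier}
Let $\succsim$ be a hierarchical preference on $X$.
\begin{enumerate}[\rm(i)]
\item It is strongly monotone, and it is mildly continuous on every plane.
\item If $x\succsim y$ and $x,y$ differ in at most $k$ attributes, where $k\geq2$, then there is a chain $x=z^0\succsim z^1\succsim\cdots\succsim z^r=y$ with $r\leq k-1$ in which consecutive alternatives are adjacent.
\item No other preference agrees with $\succsim$ on all adjacent pairs.
\end{enumerate}
\end{prop}
\seeapp

\section{Preferences with two attributes}\label{two}

Goswami et al.\ (2021, Theorem 1) show that a strongly monotone and mildly continuous preference on $\RR^2_+$ is lexicographic if it satisfies their IMIA condition. We need a description that holds without IMIA. We obtain it by measuring alternatives against the diagonal, as Wold (1943) did for continuous preferences. In this section $\{i,j\}=\{1,2\}$.

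\begin{prop}\label{plane}
Let $\succsim$ be a strongly monotone and mildly continuous preference on $\RR^2_+$, and put $v(x)=\sup\{t\geq0\mid x\succsim te\}$.
\begin{enumerate}[\rm(i)]
\item The function $v$ is continuous and nondecreasing, and $v(x)>v(y)$ implies $x\succ y$.
\item Each level set $\Gamma=\{v=c\}$ is of exactly one of the following kinds.
\begin{enumerate}[\rm(a)]
\item The origin alone.
\item A \emph{segment in direction $j$}: either a whole line $\{z\mid z_i=a\}$, or a set $\{z\mid z_i=a,\ z_j\leq b\}$ with $a=0$ and $b>0$. In both cases $v(z)>c$ if $z_i>a$, and $v(z)<c$ if $z_i<a$.
\item A \emph{curve}: an indifference class that is the graph of a continuous, strictly decreasing bijection between two nondegenerate intervals. In this case $c>0$.
\end{enumerate}
\item If $p$ lies on a curve $\Gamma$ and $y$ satisfies $y_i<p_i$ and $y_j>p_j$, then there is $q\in\Gamma$ with $y_i\leq q_i<p_i$ and $p_j<q_j\leq y_j$ such that $q_i=y_i$ or $q_j=y_j$.
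\item If $\succsim$ is continuous, no level set is a segment.
\end{enumerate}
\end{prop}
\seeapp

By (ii)(c) and (iii), from a point $p$ of a curve with $p_i>0$ one can move along the curve so as to lower attribute $i$ and raise attribute $j$, and the move can be arbitrarily small. A preference can have both curves and segments, and each can accumulate at the other.

\section{Preferences with more than two attributes}\label{many}

Let $n\geq 2$ and let $R$ be a stepwise preference on $X$.

\begin{ax}\label{mon} If $x,y$ are adjacent and $x\gneq y$, then $x\Q y$.\end{ax}
\begin{ax}\label{mild} $R$ is mildly continuous on every plane.\end{ax}
\begin{ax}\label{four} $R$ has no cycle of length four.\end{ax}

We also consider a stronger form of Axiom \ref{mild} and a weaker form of Axiom \ref{four}.

\begin{axA} $R$ is continuous on every plane.\end{axA}
\begin{axB} $R$ has no cycle of length three.\end{axB}

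Under Axioms \ref{mon}, \ref{mild} and 3A, Proposition \ref{plane} applies to each plane. We write $v_{ij}$ for the function it gives on a plane with attributes $i,j$; the plane will be clear from the arguments. Level sets in a plane always refer to this function. The task is to assemble these level sets into the level sets of one index on $X$.

\subsection{Sequences of swaps}

A \emph{swap} is a move from $x$ to an alternative $y\neq x$ with $x\I y$. By Axiom \ref{mon} it lowers one attribute and raises another, so it is a move along a curve. It is \emph{within} $S$ if both attributes belong to $S$. We write $x\equiv_S y$ if a finite, possibly empty, sequence of swaps within $S$ leads from $x$ to $y$. This is an equivalence relation.

Call a set $G\subseteq X$ \emph{$S$-tradable} if, for all $x\in G$ and all distinct $i,j\in S$ with $x_i>0$, the level set of $x$ in $\Pi_{ij}(x)$ is a curve contained in $G$. The first lemma says that on such a set the method of even swaps always reaches a verdict, and that no sequence of swaps gives something for nothing.

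\begin{lem}\label{swap}
Suppose Axioms \ref{mon}, \ref{mild} and {\rm 3A} hold. Let $G$ be $S$-tradable and let $x\in G$.
\begin{enumerate}[\rm(i)]
\item If $y\in X$ agrees with $x$ outside $S$, then there is $z\equiv_S x$ such that $z$ and $y$ are ordered.
\item If $y\equiv_S x$ and $y\geq x$, then $y=x$.
\end{enumerate}
\end{lem}
\seeapp

\subsection{Ranks of attributes}

\begin{defn}
Let $x_i>0$ and $k\neq i$. The \emph{rank} of $k$ relative to $i$ at $x$ is
\[
\tau_x(i,k)=\begin{cases}
0&\text{if the level set of $x$ in $\Pi_{ik}(x)$ is a curve,}\\
-1&\text{if it is a segment in direction $k$,}\\
+1&\text{if it is a segment in direction $i$.}
\end{cases}
\]
\end{defn}

Since $x_i>0$, these cases are exhaustive, and in the second case the segment is the whole line $\ell_k(x)$. By Proposition \ref{plane}, for $y\in\Pi_{ik}(x)$:
\begin{align}
\tau_x(i,k)=-1&\ \Rightarrow\ v_{ik}(y)-v_{ik}(x)\text{ has the sign of }y_i-x_i;\label{minus}\\
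\tau_x(i,k)=+1&\ \Rightarrow\ v_{ik}(y)>v_{ik}(x)\text{ whenever }y_k>x_k.\label{plus}
\end{align}
Rank $-1$ means that no amount of $k$ makes up for a loss of $i$. The next lemma uses cycles of length four to carry ranks from one plane to another.

\begin{lem}\label{rank}
Suppose Axioms \ref{mon}--\ref{four} hold and let $i,j,k$ be distinct attributes.
\begin{enumerate}[\rm(i)]
\item Let $\Gamma$ be a curve in a plane with attributes $i,j$. Then $\tau_z(a,k)$ has the same value for all $z\in\Gamma$ and $a\in\{i,j\}$ with $z_a>0$.
\item Let $x_i>0$, $\tau_x(i,k)=-1$ and $y\in\ell_k(x)$. Then $\tau_y(i,j)=\tau_x(i,j)$. If this rank is $0$, the curve through $y$ in $\Pi_{ij}(y)$ is the translate by $y-x$ of the curve through $x$ in $\Pi_{ij}(x)$.
\end{enumerate}
\end{lem}
\seeapp

\begin{defn}
An alternative $x$ is \emph{$B$-regular} if there is $i\in B$ with $x_i>0$ such that $\tau_x(i,k)=0$ for all $k\in B\sm\{i\}$ and $\tau_x(i,k)=-1$ for all $k\notin B$. Such an $i$ is a \emph{witness}. An alternative is \emph{regular} if it is $B$-regular for some $B\subseteq N$.
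\end{defn}

\begin{lem}\label{reg}
Suppose either Axioms \ref{mon}--\ref{four} or Axioms \ref{mon}, {\rm 2A} and {\rm 3A} hold.
\begin{enumerate}[\rm(i)]
\item Every positive alternative is regular.
\item If $x$ is $B$-regular, then $B$ is determined by $x$, and every $i\in B$ with $x_i>0$ is a witness.
\item Swaps within $B$ and changes of attributes outside $B$ preserve $B$-regularity. A swap within $B$ between $B$-regular alternatives remains a swap if the attributes outside $B$ are changed in the same way in both.
\end{enumerate}
\end{lem}
\seeapp

\subsection{The leading index}

Let $x$ be $B$-regular. The \emph{leaf} of $x$ is the set of alternatives that can be reached from $x$ by swaps within $B$ and changes of attributes outside $B$. We call $B$ the tier of the leaf. By Lemma \ref{reg}, the leaves partition the regular alternatives, and the leaf of $x$ is
\begin{equation}\label{leaf}
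\La=E\times X_{N\sm B},\qquad\text{where } E=\{y^B\mid y\equiv_B x\}.
\end{equation}

\begin{lem}\label{index}
Suppose either Axioms \ref{mon}--\ref{four} or Axioms \ref{mon}, {\rm 2A} and {\rm 3A} hold. There is an index $u$ with the following properties.
\begin{enumerate}[\rm(i)]
\item The leaves are exactly the sets $\{u=c\}$ with $c>0$, and the tier of the leaf $\{u=c\}$ is $B(c)$.
\item If $x,y$ are adjacent and $u(x)>u(y)$, then $x\Q y$.
\item If $x,y$ are adjacent and $u(x)=u(y)=c>0$, then either $x^{B(c)}=y^{B(c)}$ or the move from $x$ to $y$ is a swap within $B(c)$.
\item Some attribute is zero throughout the set $\{u=0\}$.
\end{enumerate}
\end{lem}
\seeapp

\subsection{The main result}

\begin{thm}\label{main}
For a stepwise preference $R$ on $X=\RR^n_+$, statements {\rm(A)} and {\rm(B)} are equivalent.
\begin{enumerate}
\item[\rm(A)] $R$ satisfies Axioms \ref{mon}, \ref{mild} and \ref{four}.
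\item[\rm(B)] $R$ is extended by a hierarchical preference.
\end{enumerate}
When they hold, $R$ has no cycle of any length and exactly one preference $\succsim$ extends it. If $n\geq2$, then $x\succsim y$ if and only if there is a chain $x=z^0\R z^1\R\cdots\R z^r=y$ with $r\leq n-1$.
\end{thm}

\noindent{\bf Proof} Suppose (B) holds. A relation that is extended by a preference has no cycles. Axioms \ref{mon} and \ref{mild}, uniqueness and the claim about chains follow from Proposition \ref{hier}.

We prove (A)$\Rightarrow$(B) by induction on $n$. The case of no attributes is trivial. For $n=1$, Axiom \ref{mon} makes $R$ the usual order, which is hierarchical. Let $n\geq2$ and take the index $u$ of Lemma \ref{index}.

Fix $c>0$, put $B=B(c)$ and write $\{u=c\}=E\times X_{N\sm B}$. For $p\in E$ define a stepwise preference $R^c$ on $X_{N\sm B}$ by letting $a\mathrel{R^c}b$ if $(p,a)\R(p,b)$. We claim that $R^c$ does not depend on $p$. It suffices to compare $p,q\in E$ that are one swap apart. If $(p,a)\R(p,b)$ but not $(q,a)\R(q,b)$, then Lemma \ref{reg}(iii) gives
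\[
(p,a)\R(p,b)\I(q,b)\Q(q,a)\I(p,a),
\]
contrary to Axiom \ref{four}. This proves the claim. The relation $R^c$ inherits Axioms \ref{mon}--\ref{four} and has fewer than $n$ attributes, so it has a hierarchical extension $\succsim^c$. By Lemma \ref{index}(iv), $\{u=0\}$ lies in a face $F=\{x\mid x_i=0\}$. The restriction of $R$ to $F$ likewise has a hierarchical extension $\succsim^F$.

Define a preference $\succsim$ on $X$ by ranking alternatives according to $u$, breaking ties at a level $c>0$ by applying $\succsim^c$ to the attributes outside $B(c)$, and breaking ties at level $0$ by $\succsim^F$. Let $x,y$ be adjacent. If $u(x)\neq u(y)$, then $\succsim$ and $R$ agree on this pair by Lemma \ref{index}(ii). If $u(x)=u(y)=0$, they agree by the choice of $\succsim^F$. If $u(x)=u(y)=c>0$, apply Lemma \ref{index}(iii). In its first case they agree by the choice of $\succsim^c$, and in its second case both relations give indifference. So $\succsim$ extends $R$.

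Conditions (H1) and (H2) hold by construction. The restriction of $\succsim$ to $F$ agrees with $\succsim^F$ on adjacent pairs, so it equals $\succsim^F$ by Proposition \ref{hier}(iii). This gives (H3). \qed

\begin{thm}\label{cont}
For a stepwise preference $R$ on $X=\RR^n_+$ with $n\geq2$, statements {\rm(C)} and {\rm(D)} are equivalent.
\begin{enumerate}
\item[\rm(C)] $R$ satisfies Axioms \ref{mon}, {\rm 2A} and {\rm 3A}.
\item[\rm(D)] There is a continuous function $u:X\to\RR$, strictly increasing in every attribute, such that $x\R y\Leftrightarrow u(x)\geq u(y)$ for all adjacent $x,y$.
\end{enumerate}
When they hold, the preference represented by $u$ is the only one that extends $R$.
\end{thm}

\noindent{\bf Proof} Clearly (D) implies (C). Suppose (C) holds. By Proposition \ref{plane}(iv) all ranks are $0$, so every $x\neq0$ is $N$-regular. The index of Lemma \ref{index} is therefore positive except at the origin, and all its tiers equal $N$. Hence it is strictly increasing in every attribute. It represents $R$ by parts (ii) and (iii) of that lemma. Finally (D) implies Axioms \ref{mon}--\ref{four}, so uniqueness follows from Theorem \ref{main}. \qed

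\medskip
If a preference on all of $X$ is given in advance, we can apply Theorem \ref{main} to its restriction to adjacent pairs. Since the extension is unique, we obtain the exact content of mild continuity on planes.

\begin{cor}\label{given}
A preference on $\RR^n_+$ is strongly monotone and mildly continuous on every plane if and only if it is hierarchical.
\end{cor}

\subsection{Lexicographic preferences and utility functions}

A preference is \emph{conditionally lexicographic} if there are no attributes, or if there is an attribute $i$ such that $x_i>y_i$ implies $x\succ y$ and the restriction to each set $\{x\mid x_i=a\}$ is conditionally lexicographic in the remaining attributes. Each alternative then determines an order in which the attributes are consulted. The preference is \emph{lexicographic} if this order is the same for all alternatives.

We say that $R$ has \emph{no ties} if $x\I y$ implies $x=y$. It satisfies \emph{NRAA} if, for $|S|=2$, $(x^S,0)\Q(y^S,0)$ implies $(x^S,z)\Q(y^S,z)$ for all $z\in X_{N\sm S}$.

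\begin{cor}\label{lex}
Let $R$ be a stepwise preference on $\RR^n_+$.
\begin{enumerate}[\rm(i)]
\item $R$ is extended by a conditionally lexicographic preference if and only if it satisfies Axioms \ref{mon}--\ref{four} and has no ties.
\item $R$ is extended by a lexicographic preference if and only if, in addition, it satisfies NRAA.
\end{enumerate}
\end{cor}
\seeapp

\begin{rem}
The characterization of Goswami et al.\ (2021, Theorem 3) can be recovered from part (ii). They assume strong monotonicity, mild continuity and IMIA on the planes through the origin. If such a plane had a curve $\{v=c\}$, IMIA applied to the set $\{v\leq c\}$ would allow one attribute of a point on the curve to be raised without leaving the set. This is impossible, so these planes have no ties. NRAA then copies their orders to all parallel planes, and transitivity gives Axiom \ref{four}. Since our theorems do without NRAA, they impose Axioms \ref{mon} and \ref{mild} on every plane.
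\end{rem}

\begin{cor}\label{util}
Let $\succsim$ be a hierarchical preference on $X=\RR^n_+$.
\begin{enumerate}[\rm(i)]
\item There is $U:X\to\RR^n$, with continuous first component, such that $x\succsim y$ if and only if $U(x)$ is lexicographically at least $U(y)$.
\item $\succsim$ has a real-valued utility function if and only if its restriction to each plane has one.
\end{enumerate}
\end{cor}
\seeapp

\section{Discussion on the axioms}\label{disc}

\subsection{Cycles of length three and four}

Axiom \ref{four} cannot be replaced by Axiom 3A in Theorem \ref{main}. To see this, we first describe the triples of mutually adjacent alternatives. The three pairs of such a triple have at most six differences in total, and each attribute that varies accounts for at least two. So either the triple lies in a plane, or exactly three attributes vary and each singles out a different member. In the latter case the triple is $w+ae_i$, $w+be_j$, $w+ce_k$ for some $w\in X$, distinct $i,j,k$ and nonzero $a,b,c$.

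\begin{ex}\label{e3} {\bf (Triples are not enough)}
Let $n=3$ and order every plane lexicographically. Attributes $2$ and $3$ always have priority over attribute $1$. In $\Pi_{23}(x)$, attribute $2$ has priority if $x_1<1$ and attribute $3$ has priority otherwise. Axioms \ref{mon} and \ref{mild} hold and there are no ties. On the three lines through any $w$, the relation agrees with the lexicographic preference with order $2,3,1$ if $w_1<1$, and with order $3,2,1$ otherwise. So Axiom 3A holds. Nevertheless
\[
(0,3,1)\Q(0,1,3)\Q(1,0,3)\Q(1,4,1)\Q(0,3,1).
\]
\end{ex}

A cycle of length four involves at most four attributes, because it makes at most eight changes and an attribute that varies changes at least twice. So Axiom \ref{four} can be checked four attributes at a time. Unlike the Frobenius conditions, it cannot be checked three at a time.

\begin{ex}\label{e4} {\bf (Three attributes are not enough)}
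Let $n=4$. Compare adjacent alternatives first by $x_1+x_2$. If they agree in both attributes $1$ and $2$, compare them by $x_3+(1+x_1)x_4$. All remaining adjacent pairs are indifferent. Each plane has a linear utility function or a lexicographic order, so Axioms \ref{mon} and \ref{mild} hold.

If attribute $1$ or $2$ is fixed, $R$ is extended by the lexicographic comparison of the pairs $(x_1+x_2,\ x_3+(1+x_1)x_4)$. If attribute $3$ or $4$ is fixed, it is extended by that of $(x_1+x_2,\ x_3+x_4)$. So there is no cycle, of any length, in which at most three attributes vary. Nevertheless
\[
(0,1,3,0)\Q(0,1,0,2)\I(1,0,0,2)\Q(1,0,3,0)\I(0,1,3,0).
\]
\end{ex}

\subsection{Robustness of the axioms}

If Axiom \ref{mon} or Axiom \ref{mild} is dropped, excluding cycles up to any fixed length does not exclude all cycles. Let $n=3$ and $L\geq3$. Choose distinct numbers $a_k,b_k\in(0,1)$, with $k$ taken modulo $L$, such that the $2L$ sums $a_k+b_k$ and $a_{k+1}+b_k$ are distinct. Put
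\[
w^{2k}=(a_k,\ b_k,\ 3-a_k-b_k),\qquad w^{2k+1}=(a_{k+1},\ b_k,\ 3-a_{k+1}-b_k),
\]
with superscripts modulo $2L$, and let $W$ be the set of these points. Consecutive points of $W$ share exactly one coordinate, and other pairs share none.

\begin{ex}\label{enc} {\bf (Without mild continuity)}
Compare adjacent alternatives by the sum of their attributes. When the sums are equal, let points of $W$ be strictly better than points outside $W$, let points outside $W$ be indifferent, and let $w^r\Q w^{r+1}$ for every $r$. Axiom \ref{mon} holds. A cycle must have constant sum and must lie in $W$, so the shortest cycle has length $2L$.
\end{ex}

\begin{ex}\label{enm} {\bf (Without monotonicity)}
Take open cubes $C_r\subset X$ centered at $w^r$, so small that a line meets at most one of them and a plane meets at most two, which are then consecutive. Let $f_r\geq0$ be continuous, zero outside $C_r$ and equal to $1$ at $w^r$. Order a plane by $2f_r+f_{r+1}$ if it meets $C_r$ and $C_{r+1}$, by $f_r$ if it meets only $C_r$, and by a constant otherwise. These orders agree on lines, so they define a stepwise preference that satisfies Axiom 2A.

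We have $w^r\Q w^{r+1}$ for every $r$, which is a cycle of length $2L$. A shorter cycle would miss some cube $C_s$. But on $X\sm C_s$ the relation is represented by $\sum_{r=1}^{2L-1}2^{-r}f_{s+r}$, so no such cycle exists.
\end{ex}

\section*{Appendix}

\pf{Proof of Proposition \ref{hier}} Let $u$ be the index of $\succsim$. Parts (i) and (ii) are proved by induction on $n$.

(i) Let $y$ be obtained from $x$ by raising attribute $i$. If $u(y)>u(x)$, then $y\succ x$. If $u(y)=u(x)=c>0$, then $i\notin B(c)$, and $y\succ x$ by (H2) and induction. If $u(y)=u(x)=0$, use (H3) and induction. Transitivity now gives strong monotonicity.

Let $x\succ y$ be totally different points of a plane $\Pi$ with attributes $i,j$. If $u(x)>u(y)$, the comparison survives perturbations because $u$ is continuous. If $u(x)=u(y)=0$, then the attribute that vanishes on $F$ is neither $i$ nor $j$, so $\Pi\subseteq F$ and induction applies. Let $u(x)=u(y)=c>0$. By (\ref{sign}), $B(c)$ cannot contain exactly one of $i,j$. It cannot contain both, since (H2) would give $x\sim y$. So it contains neither, $\Pi\subseteq\{u=c\}$, and induction applies to $\succsim^c$.

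(ii) For fixed $n$ we use induction on $k$, the case $k=2$ being trivial. Let $x,y$ differ in exactly $k\geq3$ attributes. If $u(x)=0$, then $x,y\in F$ and induction on $n$ applies. So let $u(x)=c>0$ and $B=B(c)$. If $x^B=y^B$, apply induction on $n$ to $\succsim^c$, using (\ref{sign}). Also $y^B\gneq x^B$ is impossible, by (\ref{sign}) and (H1). In the remaining cases it suffices to find $z$ adjacent to $x$, with $x\succsim z\succsim y$, that differs from $y$ in fewer than $k$ attributes.

Suppose $x^B,y^B$ are not ordered, and take $i,j\in B$ with $x_i>y_i$ and $x_j<y_j$. In $\Pi_{ij}(x)$ follow the broken line from $(y_i,x_j)$ through $(y_i,y_j)$ to $(x_i,y_j)$. The index starts below $c$ and ends above $c$, so it equals $c$ at some point $z$. Then $z\sim x$ by (H2), and $z_i=y_i$ or $z_j=y_j$.

Suppose $x^B\gneq y^B$, so that $u(y)<c$, and take $i\in B$ with $x_i>y_i$. If $x,y$ agree outside $B$, obtain $z$ from $x$ by lowering attribute $i$ to $y_i$. Otherwise take $j\notin B$ with $x_j\neq y_j$. Set attribute $j$ of $x$ to $y_j$, which keeps the index at $c$, and lower attribute $i$ slightly. The result $z$ has $u(y)<u(z)<c$.

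(iii) Let the preference $\succsim'$ agree with $\succsim$ on adjacent pairs. If $x\succsim y$, the chain in (ii) gives $x\succsim' y$. If $x\succ y$, some link of the chain is strict, so $x\succ' y$. Hence the two preferences coincide. \qed

\pf{Proof of Proposition \ref{plane}} (i) By strong monotonicity, $v$ is finite and $v(te)=t$. If $x\succsim y$, then $v(x)\geq v(y)$. So $v$ is nondecreasing, and $v(x)>v(y)$ implies $x\succ y$. Let $t\geq 0$ with $t\notin\{x_1,x_2\}$. If $t<v(x)$, then $x\succ te$, and mild continuity gives $v\geq t$ near $x$. If $t>v(x)$, we likewise get $v\leq t$ near $x$. So $v$ is continuous.

We need two more facts. First,
\begin{equation}\label{strict}
x>y\ \Rightarrow\ v(x)>v(y).
\end{equation}
Otherwise $v$ has a constant value $c$ on the straight path from $y$ to $x$. At most two points of this path share a coordinate with $ce$, and at most one is indifferent to $ce$. Let $z$ be any other point of it. If $z\succ ce$, mild continuity gives $z\succ(c+\ve)e$ for small $\ve>0$, so $v(z)>c$. If $ce\succ z$, then $c>0$ and $(c-\ve)e\succ z$, so $v(z)<c$. Both are contradictions. Second,
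\begin{equation}\label{tie}
\text{totally different $x,y$ with $v(x)=v(y)$ are indifferent.}
\end{equation}
Indeed $x\succ y$ would give $x\succ y+\ve e$, and then $v(x)>v(y)$ by (\ref{strict}).

(ii)--(iii) Suppose $\Gamma$ contains distinct $x,y$ with $x_i=y_i=a$. It then contains all points between them. A point $z\in\Gamma$ with $z_i\neq a$ would be totally different from two of these points. By (\ref{tie}) the two would be indifferent, contrary to strong monotonicity. So $\Gamma\subseteq\{z_i=a\}$. The connected set $\{z_i>a\}$ misses $\Gamma$ and contains $x+e$, so $v>c$ on it. By continuity, $v\geq c$ on the line $\{z_i=a\}$. If $a>0$, the connected set $\{z_i<a\}$ misses $\Gamma$ and contains the origin, so $v<c$ on it, and $\Gamma$ is the whole line. If $a=0$, then $\Gamma$ is a closed initial part of the line, since $v$ is continuous and nondecreasing. This is case (b).

Now suppose any two distinct points of $\Gamma$ are totally different. If $c=0$, then $\Gamma$ is the origin alone, by (\ref{strict}). Let $c>0$. By (i) and (\ref{tie}), $\Gamma$ is an indifference class. Given $p\in\Gamma$ and $y$ as in (iii), follow the broken line from $(y_i,p_j)$ through $y$ to $(p_i,y_j)$. We have $v\leq c$ at its start and $v\geq c$ at its end, so it contains some $q\in\Gamma$. As $q\neq p$, the two are totally different, and $q$ is as required in (iii). Applying this to $p=ce$ shows that $\Gamma$ has more than one point.

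By (\ref{strict}), $\Gamma$ is the graph of a strictly decreasing bijection between its two projections. If $p,q\in\Gamma$ and $p_i<a<q_i$, then $v(a,q_j)\leq c\leq v(a,p_j)$, so $\Gamma$ has a point whose $i$th coordinate is $a$. Thus both projections are intervals, and a monotone bijection between intervals is continuous. This is case (c).

(iv) Under continuity the proof of (\ref{tie}) applies to all pairs, so each level set is an indifference class. A segment is not, by strong monotonicity. \qed

\pf{Proof of Lemma \ref{swap}} (i) If $x,y$ are not ordered, take $i,j\in S$ with $x_i>y_i$ and $x_j<y_j$. Proposition \ref{plane}(iii) gives a swap that stays in $G$ and increases the number of attributes on which the two alternatives agree. Repeat until they are ordered.

(ii) We use induction on $|S|$. If $|S|\leq1$ there are no swaps within $S$. Let $|S|\geq2$, fix $m\in S$ and put $T=S\sm\{m\}$. The set $G$ is also $T$-tradable, so (ii) holds for $T$. We write $\equiv$ for $\equiv_T$, and call $p_m$ the \emph{height} of $p$.

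For $p\in G$ and $i\in T$, let $p[i,t]$ be the point of height $t$ in $\Pi_{im}(p)$ that is indifferent to $p$, if there is one. The indifference class of $p$ in this plane is a curve, unless $p_i=p_m=0$, when it is $\{p\}$. So $p[i,\cdot]$ is a continuous map into $G$ whose domain is an interval containing $p_m$. It is defined for all $t\in[0,p_m]$ near $p_m$. If $p_i>0$, it is defined for all $t\geq0$ near $p_m$. If $q=p[i,s]$, then $q[i,\cdot]=p[i,\cdot]$.

\step{Step 1: $p[i,t]\equiv p[j,t]$ whenever both are defined.} These two points differ only in attributes $i,j$, and both are indifferent to $p$. By Axiom 3A they are indifferent to each other.

\step{Step 2: Let $p,q\in G$ and $p\equiv q$. Then, for all $t$ near $p_m$ and all $i,j\in T$, we have $p[i,t]\equiv q[j,t]$ whenever both are defined.} Call two points of $G$ of equal height \emph{parallel} if they satisfy this conclusion. This relation is symmetric, and it is reflexive by Step 1. If $p$ and $q$ are both parallel to $r$, and $r_k>0$ for some $k\in T$, then $p$ and $q$ are parallel, because $r[k,t]$ is defined for all $t$ near $r_m$. Every point of a curve with attributes $a,b\in T$ has such a positive coordinate. So it suffices to show that any two points of such a curve $\Gamma\subseteq G$ are parallel. On $\Gamma$, being parallel is an equivalence relation. Since $\Gamma$ is connected, it suffices to show that each $p\in\Gamma$ is parallel to all nearby $q\in\Gamma$.

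Let $q\neq p$ be such a point, say with $q_a<p_a$ and $q_b>p_b$. If $q$ is close enough to $p$, the curve through $p$ in $\Pi_{am}(p)$ contains a point $w$ with $w_a=q_a$. The points $w$ and $q$ differ only in attributes $b,m$, and $w\I p\I q$. So $w\I q$ by Axiom 3A. Hence $w[a,\cdot]=p[a,\cdot]$ and $w[b,\cdot]=q[b,\cdot]$. Both maps are defined for all $t$ near $p_m$, as $p_a>0$ and $q_b>0$. Step 1 at $w$ gives $p[a,t]\equiv q[b,t]$ for these $t$. Step 1 at $p$ and at $q$ now shows that $p$ and $q$ are parallel.

\step{Step 3: Let $p,q\in G$ agree outside $T$, and let $p\not\equiv q$. Then, for all $t$ near $p_m$ and all $i,j\in T$, we have $p[i,t]\not\equiv q[j,t]$ whenever both are defined.} First suppose $p,q$ are ordered, say $p\geq q$ and $p_k>q_k$. Then $p[k,t]$ is defined for $t$ near $p_m$, and its $k$th coordinate is close to $p_k$. If $t\geq p_m$, then $q[j,t]^T\leq q^T$, so $p[k,t]\gneq q[j,t]$. If $t<p_m$, then $q[k,t]$ is defined, and $p[k,t]\gneq q[k,t]$ by continuity. In both cases the induction hypothesis and Step 1 give the claim.

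If $p,q$ are not ordered, part (i) gives $r\equiv p$ such that $r,q$ are ordered, and $r\not\equiv q$. As $r$ results from at least one swap within $T$, we have $r_k>0$ for some $k\in T$. For $t$ near $p_m$, Step 2 and the ordered case give $p[i,t]\equiv r[k,t]\not\equiv q[j,t]$.

\step{Step 4: If $p,q\in G$ and $p\equiv q$, then $p[i,t]\equiv q[j,t]$ whenever both are defined.} The common domain is an interval containing $p_m$. Apply Steps 2 and 3 to the pair $p[i,s]$, $q[j,s]$ for each $s$ in this interval. They show that the set of $t$ at which the claim holds is both open and closed in the interval. This set contains $p_m$, so it is the whole interval.

\step{Step 5: If $p\in G$ and $p\equiv_S q$, then some sequence of swaps within $S$ from $p$ to $q$ has monotone height.} Take a sequence with as few height-changing swaps as possible. If its height is not monotone, it has a portion $w\to w'\equiv z'\to z$, where the arrows are swaps that change the height in opposite directions. Then $w=w'[i,w_m]$ and $z=z'[j,z_m]$ for some $i,j\in T$, and $w_m,z_m$ lie on the same side of $w'_m=z'_m$. Reversing the portion if necessary, assume that $z_m$ lies weakly between $w_m$ and $w'_m$. Then $w'[i,z_m]$ is defined. It equals $w$ or is one swap from $w$, and $w'[i,z_m]\equiv z$ by Step 4. So the portion can be replaced by one with at most one height-changing swap, a contradiction.

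\step{Step 6: Conclusion.} Suppose $y\equiv_S x$ and $y\gneq x$. As long as $x_m<y_m$ and $x_i>0$ for some $i\in T$, use Proposition \ref{plane}(iii) to lower $x_i$ and raise $x_m$ by a swap, until $x_i=0$ or $x_m=y_m$. Each such replacement of $x$ preserves $y\equiv_S x$ and $y\gneq x$. After finitely many replacements, one of two cases occurs.

If $x_m=y_m$, Step 5 gives $x\equiv y$, contrary to the induction hypothesis. Otherwise $x_m<y_m$ and $x^T=0$. Step 5 then gives a nonempty sequence of swaps within $S$ that starts at $x$ and never lowers the height. But its first swap lowers a positive attribute of $x$ in $S$, and this can only be $m$. This is again a contradiction. \qed

\pf{Proof of Lemma \ref{rank}} (i) Let $x,y\in\Gamma$ with $y_i>x_i$ and $x_j>y_j$. We first show that
\begin{equation}\label{cross}
\tau_x(j,k)=\tau_y(i,k).
\end{equation}
Let $w$ be the coordinatewise minimum of $x$ and $y$. It lies on $\ell_j(x)$ and on $\ell_i(y)$.

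Suppose $\tau_x(j,k)=+1$. By (\ref{plus}), $w+te_k\Q x$ for all $t>0$. The points $w+te_k$, $x$, $y$ are mutually adjacent, so $w+te_k\Q y$. Letting $t\to0$ gives $v_{ik}(w)\geq v_{ik}(y)$. As $y\gneq w$, both points lie in one level set, and so $\tau_y(i,k)=+1$. The converse is symmetric.

By symmetry, it remains to exclude the case $\tau_x(j,k)=-1$, $\tau_y(i,k)=0$. In this case there is a swap from $y$ to $y'=y-se_i+te_k$, with $t>0$ and $0<s<y_i-x_i$. Put $x'=x+te_k$. Then $x'$ and $y'$ are totally different points of a plane with attributes $i,j$. If $y'\R x'$, we have the cycle
\[
x\I y\I y'\R x'\Q x.
\]
If $x'\Q y'$, mild continuity gives $x'-\ve e_j\Q y'$ for small $\ve>0$, and (\ref{minus}) gives the cycle
\[
x\Q x'-\ve e_j\Q y'\I y\I x.
\]
Both contradict Axiom \ref{four}, so (\ref{cross}) holds.

Given $z,z'\in\Gamma$ with $z_i,z'_i>0$, choose $x\in\Gamma$ with $x_i<\min\{z_i,z'_i\}$. By (\ref{cross}), $\tau_z(i,k)=\tau_x(j,k)=\tau_{z'}(i,k)$. In the same way $\tau_z(j,k)$ is constant, and the two constants are equal by (\ref{cross}).

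(ii) The line $\ell=\ell_k(x)$ is a level set of $\Pi_{ik}(x)$, so $\tau_y(i,k)=-1$ and the hypothesis is symmetric in $x$ and $y$.

Suppose $\tau_x(i,j)=0$ and let $\Gamma$ be the curve through $x$ in $\Pi_{ij}(x)$. For $z\in\Gamma$ put $z'=z+y-x$. Suppose $p'\Q q'$ for some $p,q\in\Gamma$. Choose $a,b\in\{i,j\}$ with $p_a>0$ and $q_b>0$. By (i), $\tau_p(a,k)=\tau_q(b,k)=-1$. Since $p',q'$ are totally different, mild continuity and (\ref{minus}) give, for small $\ve>0$, the cycle
\[
p\Q p'-\ve e_a\Q q'+\ve e_b\Q q\I p.
\]
So all points of the translate of $\Gamma$ are indifferent to $y$. Hence the level set of $y$ in $\Pi_{ij}(y)$ is a curve containing this translate. Exchanging $x$ and $y$ shows that the two are equal.

By symmetry, it remains to exclude the case $\tau_x(i,j)=-1$, $\tau_y(i,j)=+1$. In this case (\ref{plus}) and the continuity of $v_{ij}$ show that, for every $t>0$,
\begin{equation}\label{small}
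y+te_j\Q y+se_i\quad\text{for all small }s>0.
\end{equation}
For every $z\in\ell$ we have $y+se_i\Q z$ by (\ref{minus}). The points $y+te_j$, $y+se_i$, $z$ are mutually adjacent, so $y+te_j\Q z$. Letting $t\to0$ gives $v_{jk}(y)\geq v_{jk}(z)$ for all $z\in\ell$. So the level set of $y$ in $\Pi_{jk}(y)$ is an unbounded segment in direction $k$, that is, the line $\ell$. Hence $v_{jk}(x+e_j)>v_{jk}(y)$.

Fix $t>0$ with $x+e_j\Q y+te_j$, and then fix $s$ as in (\ref{small}). Since $v_{ik}(y+se_i)>v_{ik}(x)$, there is $s'>0$ with $y+se_i\Q x+s'e_i$. Finally $x+s'e_i\Q x+e_j$, because $\tau_x(i,j)=-1$. This gives the cycle
\[
x+e_j\Q y+te_j\Q y+se_i\Q x+s'e_i\Q x+e_j,
\]
contrary to Axiom \ref{four}. \qed

\pf{Proof of Lemma \ref{reg}} Under Axioms \ref{mon}, 2A and 3A all ranks are $0$. The regular alternatives are then the nonzero ones, $B=N$, and the lemma is immediate. So assume Axioms \ref{mon}--\ref{four}.

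(i) Let $x>0$. Write $i\rhd k$ if $\tau_x(i,k)=-1$, or equivalently $\tau_x(k,i)=+1$. This relation is asymmetric. If $i\rhd j\rhd k$, then $x+se_i\Q x+e_j\Q x+e_k$ for all $s>0$, by (\ref{minus}). These points are mutually adjacent, so $x+se_i\Q x+e_k$. Letting $s\to0$ gives $v_{ik}(x)\geq v_{ik}(x+e_k)$, so $i\rhd k$. Thus $\rhd$ is a strict partial order on $N$. A maximal element $i$ is a witness for $B=\{i\}\cup\{k\neq i\mid\tau_x(i,k)=0\}$.

(ii)--(iii) Let $x$ be $B$-regular with witness $i$. Let $j\in B\sm\{i\}$ and let $\Gamma$ be the curve through $x$ in $\Pi_{ij}(x)$. By Lemma \ref{rank}(i), each $z\in\Gamma$ is $B$-regular, and each $a\in\{i,j\}$ with $z_a>0$ is a witness for $z$. Taking $z=x$ shows that every attribute of $B$ that is positive at $x$ is a witness. Any swap from $x$ within $B$ lowers such an attribute, so it preserves $B$-regularity. The statements about attributes outside $B$ follow from Lemma \ref{rank}(ii), by changing these attributes one at a time.

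Suppose $x$ is also $B'$-regular with witness $i'$. If $i'\notin B$, then $\tau_x(i,i')=-1$, so $\tau_x(i',i)=+1$, which is impossible for a witness. So $i'\in B$. Then $i'$ is a witness for both sets, and both equal $\{i'\}\cup\{k\neq i'\mid\tau_x(i',k)=0\}$. \qed

\pf{Proof of Lemma \ref{index}} The proof uses only Axioms \ref{mon}, \ref{mild} and 3A, together with Lemmas \ref{swap} and \ref{reg}.

\step{Step 1: A leaf separates $X$.} Let $\La=E\times X_{N\sm B}$ be a leaf, as in (\ref{leaf}). It is path connected. The set of $B$-regular alternatives is $B$-tradable by Lemma \ref{reg}. By Lemma \ref{swap}, no two distinct points of $E$ are ordered, and every point of $X_B$ is ordered with some point of $E$. So $X$ is the disjoint union of $\La$ and the sets
\[
\La^+=\{y\mid y^B\gneq p\text{ for some }p\in E\},\qquad \La^-=\{y\mid p\gneq y^B\text{ for some }p\in E\}.
\]
Both sets are open in $X$. Indeed, let $y^B\geq p\in E$ with $y_i>p_i$. For each $j\in B\sm\{i\}$ with $p_j>0$ in turn, make a small swap that lowers $j$ and raises $i$. We reach $p'\in E$ such that $p'_i<y_i$ and, for all other $j\in B$, either $p'_j<y_j$ or $p'_j=0$. Then $z^B\gneq p'$ for all $z\in X$ near $y$. Similarly, if $y^B\leq p$ and $y_i<p_i$, small swaps that lower $i$ and raise each other attribute of $B$ give $p'\in E$ with $p'>y^B$.

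\step{Step 2: If $y\in\La^+$ and $z\in\La^-$ are adjacent, then $y\Q z$.} Let $\Pi$ be a plane containing both points, with attributes $i,j$. Since $\Pi$ is connected, it contains some $x\in\La$. At least one of $i,j$ belongs to $B$, for otherwise $\Pi\subseteq\La$.

Suppose $i\in B$ and $j\notin B$. Then $y_i>x_i>z_i$. In particular $x_i>0$, so $\tau_x(i,j)=-1$, and $y\Q z$ by (\ref{minus}). Suppose $i,j\in B$. By Lemma \ref{swap}(i) with $S=\{i,j\}$, there are $x',x''\in\Pi\cap\La$, both indifferent to $x$, that are ordered with $y$ and $z$ respectively. By Step 1 we must have $y\gneq x'$ and $x''\gneq z$. So $y\Q x'\I x''\Q z$, and $y\Q z$ by transitivity in $\Pi$.

\step{Step 3: Definition of $u$.} For each leaf, $0\in\La^-$ and $te\in\La^+$ for large $t$. So the leaf contains a point $te$ with $t>0$, and this point is unique by Step 1. Conversely each $te$ with $t>0$ is regular. Denote its leaf by $\La_t$.

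Let $s<t$. The connected set $\La_s$ misses $\La_t$ and contains $se\in\La_t^-$, so $\La_s\subseteq\La_t^-$. Lowering attributes does not lead out of $\La^-_t$, so
\begin{equation}\label{nest}
\La_s^-\cup\La_s\subseteq\La_t^-\qquad(0<s<t).
\end{equation}
Put $u(x)=\inf\{t>0\mid x\in\La_t^-\}$. This function is finite and nondecreasing, and $u(0)=0$. By (\ref{nest}), we have $u\leq t$ on $\La_t^-$, $u=t$ on $\La_t$ and $u\geq t$ on $\La_t^+$. Hence, for $c\geq0$,
\[
\{u<c\}=\bigcup_{0<t<c}\La_t^-,\qquad \{u>c\}=\bigcup_{t>c}\La_t^+ .
\]
These sets are open, so $u$ is continuous. If $u(x)>t>u(y)$, then $x\in\La_t^+$ and $y\in\La_t^-$. So Step 2 proves (ii). Equivalently,
\begin{equation}\label{weak}
x\R y\ \Rightarrow\ u(x)\geq u(y).
\end{equation}

\step{Step 4: $\{u=c\}=\La_c$ for $c>0$.} Let $B$ be the tier of $\La_c$. Every positive alternative lies in a leaf, so a positive alternative outside $\La_c$ has $u\neq c$. If $x\in\La_c^-$, then $x+\ve e\in\La_c^-$ for small $\ve>0$, and $u(x)\leq u(x+\ve e)<c$.

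If $x\in\La_c^+$, then $x\geq p+se_i$ for some $p\in\La_c$, $i\in B$ and $s>0$. We show that $u(p+se_i)>c$ for all such $p,i,s$, by induction on the number of zero coordinates of $p$. If there are none, $p+se_i$ is a positive point of $\La_c^+$ and the claim holds.

For the inductive step we may assume $p_i>0$. Indeed, if $p_i=0$, take $h\in B$ with $p_h>0$. The level set of $p$ in $\Pi_{hi}(p)$ is a curve, so $v_{hi}(p+se_i)>v_{hi}(p)$. Hence $p+se_i\Q p+\ve e_h$ for small $\ve>0$, and by (\ref{weak}) we can replace $(i,s)$ by $(h,\ve)$.

Now let $p_i>0$ and $p_j=0$. The level set of $p$ in $\Pi_{ij}(p)$ is a curve if $j\in B$ and is the line $\ell_j(p)$ otherwise. In both cases it lies in $\La_c$, misses $p+se_i$, and contains a point $q$ with $q_i,q_j>0$. So $v_{ij}(p+se_i)>v_{ij}(q)$, and $p+se_i\Q q+\ve e_i$ for small $\ve>0$. Since $q$ has fewer zero coordinates than $p$, (\ref{weak}) and induction give $u(p+se_i)\geq u(q+\ve e_i)>c$.

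This proves the claim of Step 4. By Step 1, changing a single attribute of a point of $\La_c$ leads out of $\La_c$ exactly when that attribute is in $B$. So $u$ is an index and (i) holds.

\step{Step 5: Proof of {\rm(iii)}.} Let $x,y\in\La_c$ be adjacent with $x^B\neq y^B$. These two vectors are not ordered, so there are $i,j\in B$ with $x_i>y_i$ and $x_j<y_j$. Then $y\in\Pi_{ij}(x)$. By Proposition \ref{plane}(iii), a swap in this plane leads from $x$ to a point $x'\in\La_c$ that is ordered with $y$. By Step 1, $x'=y$.

\step{Step 6: Proof of {\rm(iv)}.} The set $Z=\{u=0\}$ contains no positive alternative, and lowering attributes does not lead out of it. Suppose each attribute is positive somewhere on $Z$. Write $e_S=\sum_{i\in S}e_i$. We show by induction on $|S|$ that $\ve e_S\in Z$ for all small $\ve>0$. For $S=N$ this is a contradiction.

The case $|S|=1$ is our supposition. Let $i,j\in S$ be distinct and take $\ve>0$ such that $\ve e_{S\sm\{i\}}$ and $\ve e_{S\sm\{j\}}$ are in $Z$. These points lie on different axes of the plane $\Pi_{ij}(o)$, whose origin is $o=\ve e_{S\sm\{i,j\}}$. By Proposition \ref{plane}(ii), the zero level of $v_{ij}$ lies in a single axis. So $v_{ij}(z)>0$ for one of the two points, say $z$. Then $z\Q o+\delta(e_i+e_j)$ for small $\delta\in(0,\ve)$. By (\ref{weak}), $o+\delta(e_i+e_j)\in Z$, and hence $\delta e_S\in Z$. \qed

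\pf{Proof of Corollary \ref{lex}} (i) By induction, a conditionally lexicographic preference has no ties and is hierarchical with $u(x)=x_i$, where $i$ is its first attribute. So the axioms are necessary.

Conversely, let $\succsim$ be the hierarchical extension of $R$, with index $u$. If a tier $B(c)$ contained two attributes $i,j$, the intermediate value theorem would give $z\neq ce$ in $\Pi_{ij}(ce)$ with $u(z)=c$. By (H2) this would be a tie. So each tier is a singleton $\{i(c)\}$, and (\ref{sign}) gives $\{u=c\}=\{x\mid x_{i(c)}=c\}$. Different level sets are disjoint, so $i(c)$ is the same attribute $i$ for all $c$. Thus $u(x)=x_i$. On each set $\{x\mid x_i=a\}$, the relation $R$ satisfies the same hypotheses. By induction and the uniqueness of the extension, $\succsim$ is conditionally lexicographic there.

(ii) A lexicographic preference satisfies NRAA. Conversely, in the extension given by (i), attribute $i$ is consulted before attribute $j$ at $x$ if and only if $x+e_i\Q x+e_j$. Which of the two comes first does not depend on $x_i$ or $x_j$, because only other attributes are consulted until one of them is reached. Since there are no ties, NRAA makes the orders of parallel planes identical. So it does not depend on the other attributes either. The order of consultation is therefore the same for all $x$. \qed

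\pf{Proof of Corollary \ref{util}} Both parts are proved by induction on $n$, the case $n\leq 1$ being clear.

(i) Take $U_1=u$. On a level $c>0$, take the remaining components from a representation of $\succsim^c$, padded with zeros. On level $0$, take them from a representation of the preference on $F$.

(ii) Necessity is clear. Suppose every plane has a utility function. We first show that $D=\{c>0\mid B(c)\neq N\}$ is countable. For $c\in D$ choose $i\in B(c)$ and $k\notin B(c)$. The index takes values on both sides of $c$ along $\ell_i(ce)$, and hence along all nearby parallel lines. So some line $\ell$ in direction $i$, whose fixed coordinates are rational, contains a point $x^c$ with $u(x^c)=c$.

There are countably many triples $(i,k,\ell)$. Fix one, and let $g$ be a utility function on the plane with attributes $i,k$ that contains $\ell$. If $c$ is assigned to this triple, then $u(x^c+e_k)=c$ and $x^c+e_k\succ x^c$. By (H1), the nonempty open intervals $(g(x^c),g(x^c+e_k))$ are disjoint for different $c$. So countably many $c$ are assigned to each triple, and $D$ is countable.

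Put $D_0=D\cup\{0\}$. Every plane of $\succsim^c$ or of $F$ is a copy of a plane of $X$. By induction, for each $c\in D_0$ the preference on $\{u=c\}$ has a utility function $g_c$, which we may take with values in $[0,1]$. Choose positive numbers $\alpha_c$, $c\in D_0$, with finite sum, and put $\alpha_c=0$ and $g_c=0$ for $c\notin D_0$. Each level outside $D_0$ is an indifference class, so
\[
x\ \mapsto\ u(x)+\sum_{c\in D_0,\ c<u(x)}\alpha_c+\alpha_{u(x)}\,g_{u(x)}(x)
\]
represents $\succsim$. \qed

\section*{References}

\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Booth R, Chevaleyre Y, Lang J, Mengin J, Sombattheera C (2010) Learning conditionally lexicographic preference relations. {\it Proceedings of the 19th European Conference on Artificial Intelligence}, 269-274.

Chipman JS (1960) The foundations of utility. {\it Econometrica} 28(2):193-224.

Debreu G (1972) Smooth preferences. {\it Econometrica} 40(4):603-615.

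Fargier H, Mengel S, Mengin J (2021) An extended knowledge compilation map for conditional preference statements-based and generalized additive utilities-based languages. arXiv:2102.04107.

Fishburn PC (1975) Axioms for lexicographic preferences. {\it Review of Economic Studies} 42(3):415-419.

Georgescu-Roegen N (1954) Choice, expectations and measurability. {\it Quarterly Journal of Economics} 68(4):503-534.

Ghosh A, Khan MA, Uyan{\i}k M (2022) Continuity postulates and solvability axioms in economic theory and in mathematical psychology: A consolidation of the theory of individual choice. arXiv:2202.08415.

Goswami MP, Mitra M, Sen D (2021) A characterization of lexicographic preferences. arXiv:2108.03280.

Hammond JS, Keeney RL, Raiffa H (1998) Even swaps: A rational method for making trade-offs. {\it Harvard Business Review} 76(2).

Hosoya Y (2022) Non-smooth integrability theory. arXiv:2203.04770.

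Hosoya Y (2024) The relationship between consumer theories with and without utility maximization. arXiv:2404.10931.

Houthakker HS (1950) Revealed preference and the utility function. {\it Economica} 17(66):159-174.

Hurwicz L, Richter MK (1979) Ville axioms and consumer theory. {\it Econometrica} 47(3):603-619.

Lahtinen TJ, H\"am\"al\"ainen RP (2016) Path dependence and biases in the even swaps decision analysis method. {\it European Journal of Operational Research} 249(3):890-898.

Luce RD (1978) Lexicographic tradeoff structures. {\it Theory and Decision} 9(2):187-193.

Monderer D, Shapley LS (1996) Potential games. {\it Games and Economic Behavior} 14(1):124-143.

Petri H, Voorneveld M (2016) Characterizing lexicographic preferences. {\it Journal of Mathematical Economics} 63:54-61.

Samuelson PA (1950) The problem of integrability in utility theory. {\it Economica} 17(68):355-385.

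Shafer WJ (1977) Revealed preference cycles and the Slutsky matrix. {\it Journal of Economic Theory} 16(2):293-309.

Wold H (1943) A synthesis of pure demand analysis, I and II. {\it Skandinavisk Aktuarietidskrift} 26:85-118, 220-263.

\endgroup

\end{document}
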